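\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\grs}{g^{\mathrm{RS}}}
\newcommand{\frs}{f^{\mathrm{RS}}}
\newcommand{\qs}{q^*_{\B}}

\title{WISER: Near-Optimal Weighted Independent Smoothing for\\ Certified Robustness to Word Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing can certify any text classifier against synonym substitution, by bounding how far an attacker can move the class scores. The bound of Ye, Gong and Liu (2020) requires uniform sampling from perturbation sets of equal size, and they left open how the perturbation should be chosen. In this work, we extend their bound to arbitrary weights and compute near-optimal weights in polynomial time. For every synonym table, every family of perturbation sets and every attack budget, our worst-case bound is within a factor $24$ of the best that \emph{any} smoothing distribution on those sets can achieve. The comparison includes distributions that read the whole sentence and correlate all its positions, although our method perturbs the words independently. The result extends to convex limits on the distortion of each word, with a slack whose cost we determine up to a constant. On a cyclic synonym table with sets of size $K$, the number of certifiable substitutions rises from order $K$ to order $K^2$.
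\end{abstract}

\section{Introduction}

Replacing a few words by synonyms can change the prediction of a text classifier. A certified defense proves that none of the exponentially many replacements does so. Early defenses propagated intervals through the network \citep{jia}. The SAFER method of \citet{ye} instead uses randomized smoothing \citep{cohen}, and so needs only the outputs of the model. It replaces each word by a uniform draw from a perturbation set. Its main theorem bounds the change of every class score by a constant computed from the overlaps of these sets.

Later work introduced other noise distributions for text \citep{wang,zeng,zhang}. For a \emph{given} distribution, sharp certificates follow from the Neyman--Pearson lemma or from privacy accounting \citep{lee,chen,saxena}. The choice of distribution has been studied for norm-bounded attacks on continuous inputs \citep{yang,blum}.

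However, these results do not say how small the constant can be made for a given synonym table. The tightness theorem of \citet{ye} varies the classifier and keeps the distribution fixed, and their conclusion asks for better perturbations. The search space is very large, since a general smoothing scheme assigns to every sentence its own distribution over exponentially many strings.

In this paper, we solve this design problem up to a universal factor. We first extend the SAFER bound to arbitrary word weights, with no assumption on the set sizes (Theorem~\ref{thm:bound}). Our main result (Theorem~\ref{thm:main}) shows that weights found by a word-level convex program make this bound optimal within a factor $24$ among all sentence-level schemes. To our knowledge, no such guarantee was known for general synonym tables. A second program certifies at least a fifth, rounded down, of the largest attack budget that any scheme can certify in this way on all sentences (Theorem~\ref{thm:large}).

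Several ingredients come from other areas. The square-root gain from non-uniform weights underlies the counterexample of \citet{raz} to strong parallel repetition. It was developed through the Hellinger distance by \citet{barak}, and through sine weights by \citet{alon}. Theorem~\ref{thm:large} adapts this approach and the tensor-product argument of \citet{feige}. Theorem~\ref{thm:bound} discards some mass before composing, as in approximate concentrated privacy \citep{bun}. \citet{avital} characterize, up to constants, the total variation between two \emph{given product} distributions, using the midpoint scores that also appear in our program. Our new step is to extract good word-level weights from a scheme that is \emph{not} a product. It follows the pattern of direct-sum proofs in information complexity \citep{baryossef}, with a truncated chain rule that avoids the quadratic loss between Hellinger distance and total variation.

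\section{Word Substitution Attacks}

A classifier $f$ maps a string of $L$ tokens to a label in a finite set $\mathcal Y$, with $|\mathcal Y|\ge2$. The token set is finite. It contains the vocabulary and may contain special symbols such as a mask. Each word $x$ has a synonym set $S_x\ni x$, and $x'\in S_x$ if and only if $x\in S_{x'}$. Given a sentence $\X=x_1,\ldots,x_L$ and a budget $1\le R\le L$, the attacker chooses from
\[
S_\X=\{\X':\ x_i'\in S_{x_i}\text{ for all }i,\ \text{ and } x'_i\ne x_i\text{ for at most $R$ indices } i\}.
\]
Let $B_i$ be the connected component of $x_i$ in the synonym graph. We call $\B=B_1\times\cdots\times B_L$ the \emph{family} of $\X$. It is the smallest set of sentences that contains $\X$ and is closed under attacks.

\paragraph{The SAFER Certificate}
A \emph{smoothing scheme} assigns to each sentence $\X$ a distribution $\Pi_\X$ on strings $\Z=z_1,\ldots,z_L$. The scores and the smoothed classifier are
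\[
\grs(\X,c)=\mathbb P_{\Z\sim\Pi_\X}(f(\Z)=c),\qquad \frs(\X)=\arg\max_{c\in\mathcal Y}\grs(\X,c).
\]
\citet{ye} draw the $z_i$ independently and uniformly from nonempty sets $P_{x_i}$. Assuming $|P_x|=|P_{x'}|$ for all synonyms, they prove that
\begin{equation}\label{eq:safer}
|\grs(\X',c)-\grs(\X,c)|\le q_\X\qquad\text{for all }\X'\in S_\X,\ c\in\mathcal Y.
\end{equation}
Here $1-q_\X$ is the product of the $R$ smallest of $q_{x_1},\ldots,q_{x_L}$, and $q_x=\min_{x'\in S_x}|P_x\cap P_{x'}|/|P_x|$.

For any scheme, the least constant for which \eqref{eq:safer} holds for every $f$ is $\max_{\X'\in S_\X}\TV(\Pi_\X,\Pi_{\X'})$, where $\TV$ denotes total variation distance. Our goal is to make this constant small.

\section{Certifying Weighted Smoothed Classifiers}

We give each word $x$ a nonzero vector $v_x\ge0$ of weights on the tokens. For nonnegative vectors, write $|v|=\sum_zv(z)$ and $\rho(v,v')=\sum_z\sqrt{v(z)v'(z)}$. The words are perturbed independently:
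\[
\Pi_\X(\Z)=\prod_{i=1}^L\frac{v_{x_i}(z_i)}{|v_{x_i}|}.
\]

\subsection{Certified Bounds and Their Optimality}

Two weight vectors can differ sharply on a few tokens and mildly on many. Our certificate trims away the sharp differences, whose cost accumulates linearly over the attacked words. The cost of the mild differences accumulates as a square root. The proofs are collected in Appendix~\ref{apx:proofs}.

\begin{theorem}\label{thm:bound}\textbf{(Certified Bounds for Arbitrary Weights)}
Fix $\lambda\in[1,\infty]$. For synonyms $x,x'$, let $v_{x|x'}=\min(v_x,\lambda v_{x'})$ entrywise, with $v_{x|x'}=v_x$ if $\lambda=\infty$. With the convention $0/0=1$, define
\[
a_x=\min_{x'\in S_x}\frac{|v_{x|x'}|}{|v_x|},\qquad
b_x=\min_{x'\in S_x}\frac{|v_{x'|x}|}{|v_{x'}|},\qquad
r_x=\min_{x'\in S_x}\frac{\rho(v_{x|x'},v_{x'|x})^2}{|v_{x|x'}|\,|v_{x'|x}|}.
\]
Let $a_\X$ be the product of the $R$ smallest of $a_{x_1},\ldots,a_{x_L}$, and define $b_\X$ and $r_\X$ in the same way. Then for every $f$, every label $c$ and every $\X'\in S_\X$,
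\[
|\grs(\X',c)-\grs(\X,c)|\le Q_\X:=1-\min(a_\X,b_\X)\bigl(1-\sqrt{1-r_\X}\bigr).
\]
If $\lambda<\infty$ and each $v_x$ is the indicator of a set $P_x$, of any size, then $Q_\X$ is the least such constant.
\end{theorem}

For indicators of equal-size sets and $\lambda<\infty$, we have $a_x=b_x=q_x$ and $r_x=1$. Thus $Q_\X=q_\X$, and \eqref{eq:safer} is a special case. The certification rule keeps the form it has in \citet{ye}.

\begin{proposition}\label{pro:rule}
We have $\frs(\X')=y$ for every $\X'\in S_\X$ whenever
\[
\Delta_\X:=\grs(\X,y)-\max_{c\ne y}\grs(\X,c)-2Q_\X>0.
\]
\end{proposition}

\paragraph{Estimating $\Delta_\X$}
The constant $Q_\X$ does not involve $f$, and the scores are estimated by sampling from $\Pi_\X$. The method therefore uses the same black-box access and the same statistical test as SAFER (Appendix~\ref{apx:mc}).

\paragraph{Tightness over All Schemes}
To compare schemes we must limit how much they distort the text, since a scheme that erases its input has constant zero. For each word $x$, fix a nonempty rational polytope $\C_x$ of distributions on tokens, given by linear inequalities. The main case is the \emph{set model}, in which $\C_x$ consists of all distributions on $P_x$. Further inequalities can limit, for instance, the expected embedding distance from $x$ or the probability of masking $x$.

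A scheme is \emph{admissible} if the law of $z_i$ under $\Pi_\X$ lies in $\C_{x_i}$ for all $\X$ and $i$. In the set model, this says only that $z_i\in P_{x_i}$ with probability one. The tokens may be correlated, and each may depend on the entire sentence. The best constant on a family $\B$ is
\[
\qs=\min_{\Pi\ \text{admissible}}\ \max_{\X\in\B}\ \max_{\X'\in S_\X}\TV(\Pi_\X,\Pi_{\X'}).
\]
We take the maximum over a family because the problem degenerates at a single sentence. If, for each $i$, the sets $P_{x'}$ with $x'\in S_{x_i}$ share a token, then a scheme can send all of $S_\X$ to one string.

On our side, let $Q_\B$ be the constant of Theorem~\ref{thm:bound} with $a_{x_i},b_{x_i},r_{x_i}$ replaced by their minima over $B_i$. Then $Q_\X\le Q_\B$ for all $\X\in\B$. We call weights \emph{$\eta$-admissible} if for each $x$ there is $\nu_x\in\C_x$ with
\[
(1-\eta)\,v_x/|v_x|\le\nu_x\quad\text{entrywise}.
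\]
Such weights use no forbidden token. They exceed a limit on any nonnegative expected cost by a factor of at most $1/(1-\eta)$. In the set model they are exactly admissible.

\begin{theorem}\label{thm:main}\textbf{(Optimality among All Smoothing Schemes)}
Let $\eta\in(0,\frac12]$ and $\varepsilon\in(0,1)$ be rational. For every synonym table, budget $R$ and family $\B$, the algorithm of Section~\ref{sec:alg} returns $\eta$-admissible weights and a value of $\lambda$ with the following properties. Its running time is polynomial in the input size and $\log(1/\varepsilon)$.
\begin{enumerate}
\item[(a)] In the set model, with $\eta=\frac12$,
\[
\qs\ \le\ Q_\B\ \le\ 24\max(\qs,\varepsilon).
\]
If synonyms have sets of equal size, then also $Q_\B\le\max_{\X\in\B}q_\X$.
\item[(b)] For general $\C_x$, if $\qs\le\eta/12$, then $Q_\B\le15\,\eta^{-1/2}\max(\qs,\varepsilon)$.
\end{enumerate}
\end{theorem}

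Thus, in the set model, context and correlation improve the worst-case certificate by at most a constant factor. When $\qs$ is large, the next theorem is sharper. For a component $B$, define
\begin{equation}\label{eq:hell}
\rho_B=\max_{(v_x\in\C_x)_{x\in B}}\ \min_{x\in B,\ x'\in S_x}\rho(v_x,v_{x'}).
\end{equation}
This is a concave maximization that depends on neither $R$ nor the sentence.

\begin{theorem}\label{thm:large}\textbf{(Large Budgets)}
In the set model, use maximizers of \eqref{eq:hell} as weights and take $\lambda=\infty$. Then for every family and budget,
\[
Q_\B\le\sqrt{1-(1-\qs)^2}.
\]
Moreover, if some admissible scheme has constant below $\frac12$ on all sentences of length $L$ at a budget $R\ge5$, then these weights have $Q_\X<\frac12$ on all of them at budget $\lfloor R/5\rfloor$.
\end{theorem}

The threshold $\frac12$ matters because Proposition~\ref{pro:rule} can apply only below it. We also show that the comparison extends beyond additive certificates, and that the dependence on $\eta$ is correct.

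\begin{proposition}\label{pro:limits}
(a) For every admissible scheme there are $\X\in\B$, $\X'\in S_\X$ and a randomized binary base classifier whose two scores differ by $\qs$ at $\X$ and are tied at $\X'$.

(b) For every rational $\eta\in(0,\frac12]$ there is an instance with $0<\qs\le\eta/12$ on which all $\eta$-admissible weights, even position-dependent ones, have worst-case constant above $\qs/(8\pi\sqrt\eta)$.
\end{proposition}

Consider any certificate that reads only the clean scores and is valid for randomized classifiers, such as the Neyman--Pearson certificate. By (a), it cannot accept a score gap of $\qs$ throughout $\B$, whichever admissible scheme it uses. In the set model, our rule accepts every gap above $48\max(\qs,\varepsilon)$. By (b), the factor $\eta^{-1/2}$ is necessary. Letting $\eta\to0$ shows that, for general $\C_x$, no constant factor is possible without slack.

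\subsection{Computing the Weights}\label{sec:alg}

For $\tau\in(0,1)$, let $h$ be the Huber function
\[
h(u)=\max_{|\alpha|\le\tau}(2\alpha u-\alpha^2)=
\begin{cases}u^2,&|u|\le\tau,\\ 2\tau|u|-\tau^2,&|u|>\tau.\end{cases}
\]
We measure the difference between two weight vectors by
\[
\Psi(v,v')=\sum_z\varphi\bigl(v(z),v'(z)\bigr),\qquad
\varphi(s,t)=\frac{s+t}2\,h\Bigl(\frac{s-t}{s+t}\Bigr),\qquad\varphi(0,0)=0.
\]
Since $\varphi(s,t)=\max_{|\alpha|\le\tau}[\alpha(s-t)-\alpha^2(s+t)/2]$, the function $\varphi$ is symmetric, Lipschitz, convex and positively homogeneous. In particular it is subadditive.

Let $\D_x=\{v:0\le v\le\nu\text{ for some }\nu\in\C_x\}$. For each component $B$, consider the program
\begin{equation}\label{eq:prog}
\psi_B=\min\Bigl\{\max_{x\in B,\ x'\in S_x}\Psi(v_x,v_{x'})\ :\ v_x\in\D_x,\ |v_x|\ge1-\eta\ \text{ for all }x\in B\Bigr\}.
\end{equation}
Every feasible point is $\eta$-admissible. In the variables $(v_x,\nu_x)$, this minimizes an explicit Lipschitz convex function over a nonempty rational polytope. The ellipsoid method finds a feasible point within $\xi$ of the optimal value in time polynomial in the input size and $\log(1/\xi)$ \citep{gls}.

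The algorithm has three steps.
\begin{enumerate}
\item List the numbers $q=0.99^k\eta/12$ for $k=0,1,\ldots$, ending with the first that is at most $\varepsilon$.
\item For each $q$, set $\tau=3q/\eta$ and $\lambda=(1+\tau)/(1-\tau)$. Solve \eqref{eq:prog} on every component to accuracy $\tau q/(5R)$. This gives one candidate table of weights. In the set model, add the indicator weights with $\lambda=1$ as a further candidate.
\item Given a sentence, find its family $\B$ and use the first candidate that minimizes $Q_\B$.
\end{enumerate}
Steps 1 and 2 are run once, offline. The choice in Step 3 depends only on $\B$, which the attacker cannot change. Hence all sentences in $S_\X$ are smoothed with the same weights, and Theorem~\ref{thm:bound} applies.

\section{Examples}

We illustrate the gain with two explicit choices of weights in the set model.

\paragraph{Cyclic Synonym Tables}
Let the words be the integers modulo $n$, with $S_x=\{x-1,x,x+1\}$. Let $P_x$ consist of the $K$ words nearest to $x$, where $K$ is odd and $K<n$. This is the nearest-neighbor construction of \citet{ye} for embeddings evenly spaced on a circle. We use the weights of \citet{alon}.

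\paragraph{General Synonym Tables}
On an arbitrary graph we use weights that decay exponentially with graph distance, a truncated form of the exponential mechanism \citep{mcsherry}.

\begin{proposition}\label{pro:examples}
(a) On the cycle, independent uniform sampling from any nonempty subsets of the $P_x$ has worst-case constant at least $1-(1-1/K)^R$. The weights $v_x(x+j)=\cos^2\frac{\pi j}{K+1}$ on $P_x$, with $\lambda=\infty$, give
\[
Q_\X=\sqrt{1-\cos^{2R}\tfrac{\pi}{K+1}}\ \le\ \frac{\pi\sqrt R}{K+1}.
\]
(b) On any synonym graph, suppose that $|P_x|\le K$ and that $P_x$ contains all words at distance less than $D$ from $x$, where $D\ge1$. Then some weights on the sets $P_x$ give $Q_\X\le\sqrt{8R}\,\ln(1+\sqrt K)/D$.
\end{proposition}

Table~\ref{tab:cycle} evaluates the formulas of part (a). The value $K=101$ is close to the default set size in \citet{ye}.

\begin{table}[h]
\centering
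\begin{tabular}{lcc}
\toprule
Weights & $K=101$ & $K\to\infty$\\
\midrule
Uniform \citep{ye} & $69$ & $\sim K\ln2$\\
Proposition~\ref{pro:examples}(a) & $303$ & $\sim K^2\ln(4/3)/\pi^2$\\
\bottomrule
\end{tabular}
\caption{The largest budget $R$ at which the certified constant on the cycle is below $\frac12$.}
\label{tab:cycle}
\end{table}

\section{Conclusion}

We extended the SAFER bound to arbitrary word weights and showed that convex programming makes it optimal, up to a universal factor, among all smoothing schemes on the same perturbation sets. The method still perturbs words independently and treats the classifier as a black box.

Our guarantee concerns the worst sentence in each family, so uniform weights may give a smaller constant on a particular sentence. We have run no experiments. Certified accuracy also depends on how well the base classifier tolerates the noise, which we control only through the sets $\C_x$. Two open problems are to find the best factor in Theorem~\ref{thm:main} and to optimize the average constant over a distribution of sentences.

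\appendix
\section{Appendix}

\subsection{Sampling Error}\label{apx:mc}

We recall the test of \citet{ye}. Let $\hat\Delta_\X$ be $\Delta_\X$ with the scores replaced by their frequencies in $N$ independent draws from $\Pi_\X$. For $\delta\in(0,1)$, put $e=\sqrt{\ln(|\mathcal Y|/\delta)/(2N)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the score of $y$ is overestimated by at most $e$ and every other score is underestimated by at most $e$. Certifying when $\hat\Delta_\X>2e$ therefore gives a false certificate with probability at most $\delta$.

\subsection{Proofs of the Main Results}\label{apx:proofs}

We use the following form of the minimax theorem \citep{sion}. If $J_1,\ldots,J_m$ are continuous convex functions on a compact convex set, then some probability vector $w$ satisfies $\min_v\sum_kw_kJ_k(v)=\min_v\max_kJ_k(v)$. A \emph{synonym pair} is an ordered pair $(x,x')$ with $x'\in S_x$, possibly with $x=x'$.

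\subsubsection{Proof of Proposition~\ref{pro:rule}}

For $\X'\in S_\X$ and $c\ne y$, apply Theorem~\ref{thm:bound} to both labels. This gives $\grs(\X',y)-\grs(\X',c)\ge\Delta_\X>0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:bound}}

We may assume $\min(a_\X,b_\X)>0$, since otherwise $Q_\X=1$. Fix $\X'\in S_\X$ and define the distributions
\[
p=\bigotimes_{i}\frac{v_{x_i|x_i'}}{|v_{x_i|x_i'}|},\qquad
p'=\bigotimes_{i}\frac{v_{x_i'|x_i}}{|v_{x_i'|x_i}|}.
\]
At an unchanged position, all three ratios in the theorem equal $1$. At most $R$ positions change, and all ratios lie in $[0,1]$. Hence $\Pi_\X\ge a_\X p$ and $\Pi_{\X'}\ge b_\X p'$ entrywise. Since $\rho$ is multiplicative over products, also $\rho(p,p')^2\ge r_\X$. By Cauchy--Schwarz,
\[
\TV(p,p')\le\tfrac12\|\sqrt p-\sqrt{p'}\|_2\,\|\sqrt p+\sqrt{p'}\|_2=\sqrt{1-\rho(p,p')^2}.
\]
Therefore
\[
1-\TV(\Pi_\X,\Pi_{\X'})=\sum_\Z\min\bigl(\Pi_\X(\Z),\Pi_{\X'}(\Z)\bigr)
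\ge\min(a_\X,b_\X)\bigl(1-\TV(p,p')\bigr)\ge1-Q_\X .
\]

For indicator weights and finite $\lambda$, both trimmed vectors are the indicator of $P_x\cap P_{x'}$, so $r_\X=1$. The distributions $\Pi_\X$ and $\Pi_{\X'}$ are uniform on product sets $A$ and $A'$, and their distance is
\[
1-\min\Bigl(\frac{|A\cap A'|}{|A|},\frac{|A\cap A'|}{|A'|}\Bigr).
\]
The minima of these two ratios over $\X'\in S_\X$ are $a_\X$ and $b_\X$. So the largest distance equals $Q_\X$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

We bound $Q_\B$ by the values of program \eqref{eq:prog}, and then bound those values by $\qs$. Throughout, $\tau\in(0,1)$ and
\[
\kappa=\frac1{(1-\tau)(1-\tau^2)},\qquad\text{so that }\kappa\le\frac{64}{45}\text{ when }\tau\le\frac14.
\]
We use three lemmas, whose proofs follow the main argument.

\begin{lemma}\label{lem:upper}
Let $\lambda=(1+\tau)/(1-\tau)$. Suppose that $|v_x|\ge1-\eta$ for all $x$, and that $\Psi(v_x,v_{x'})\le\psi_i$ for all synonym pairs in $B_i$. Then
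\[
Q_\B\le\frac\gamma\tau+\sqrt\gamma,\qquad\text{where }\gamma=\frac{\max_{|I|=R}\sum_{i\in I}\psi_i}{(1-\tau)(1-\eta)}.
\]
\end{lemma}

\begin{lemma}\label{lem:dual}
Each component $B$ has a symmetric distribution $w$ on its synonym pairs, with marginal $\mu$, such that for every choice of $v_x\in\D_x$,
\[
\sum_{x,x'}w(x,x')\Psi(v_x,v_{x'})\ \ge\ \psi_B\Bigl(1-\frac1\eta\sum_x\mu(x)(1-|v_x|)\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:chain}\textbf{(Truncated Chain Rule)}
Let $\sigma$ be a uniform random sign. Let $H_0,\ldots,H_R$ be finitely valued random variables, with $H_{i-1}$ a function of $H_i$. Put
\[
u_i=\E[\sigma\mid H_i],\qquad\omega_i=(1-|u_{i-1}|/\tau)_+ .
\]
When $\omega_i>0$, let $\Psi_i$ be the value of $\Psi$ on the laws of $H_i$ given $(H_{i-1},\sigma=1)$ and given $(H_{i-1},\sigma=-1)$. Otherwise let $\Psi_i=0$. If $\E|u_R|\le q$, then
\[
\E\,\omega_i\ge1-\frac q\tau\quad\text{for each }i,\qquad\text{and}\qquad\sum_{i=1}^R\E[\omega_i\Psi_i]\le2\kappa\tau q.
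\]
\end{lemma}

The central step is the following direct-sum bound.

\begin{theorem}\label{thm:sum}
If $\qs\le q<\tau\eta$, then every set $I$ of $R$ positions satisfies
\[
\sum_{i\in I}\psi_{B_i}\le\frac{2\kappa\tau q}{1-q/(\tau\eta)}.
\]
\end{theorem}

\begin{proof}
Relabel the positions so that $I=\{1,\ldots,R\}$. Let $\Pi$ be an admissible scheme with constant at most $q$ on $\B$. Let $w_i,\mu_i$ be given by Lemma~\ref{lem:dual} for $B_i$.

\emph{Step 1: a testing problem.}
Draw $(x_i,x_i')\sim w_i$ independently for $i\le R$. For $i>R$, let $x_i=x_i'$ be a fixed word of $B_i$. Then $\X\in\B$ and $\X'\in S_\X$. Draw an independent uniform sign $\sigma$. Draw $\Z$ from $\Pi_\X$ if $\sigma=1$, and from $\Pi_{\X'}$ otherwise. Reveal $\Z$ first and then the pairs:
\[
H_i=(\Z,x_1,x_1',\ldots,x_i,x_i').
\]
Then $\E|u_R|=\E\,\TV(\Pi_\X,\Pi_{\X'})\le q$, so Lemma~\ref{lem:chain} applies.

\emph{Step 2: weights for position $i$.}
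Fix $i\le R$, and let $H$ range over the values of $H_{i-1}$. Let $H^\circ$ be obtained from $H$ by exchanging $x_j$ and $x'_j$ for all $j<i$, keeping $\Z$ unchanged. For any $x\in B_i$, let $F_H(x)$ be the probability of $H_{i-1}=H$ when $\sigma$ is set to $1$ and $x_i$ is set to $x$. This does not depend on $x_i'$. Since every $w_j$ is symmetric,
\begin{equation}\label{eq:joint}
\begin{aligned}
\mathbb P(H_{i-1}=H,\,x_i=x,\,x_i'=x'\mid\sigma=1)&=w_i(x,x')\,F_H(x),\\
\mathbb P(H_{i-1}=H,\,x_i=x,\,x_i'=x'\mid\sigma=-1)&=w_i(x,x')\,F_{H^\circ}(x').
\end{aligned}
\end{equation}
Put $\bar F_H=\sum_x\mu_i(x)F_H(x)$. The event $H_{i-1}=H$ has probability $(\bar F_H+\bar F_{H^\circ})/2$. On this event, $u_{i-1}=(\bar F_H-\bar F_{H^\circ})/(\bar F_H+\bar F_{H^\circ})$.

Let $m_H=\E[\omega_i\,\mathbb I\{H_{i-1}=H\}]$. The weight $\omega_i$ depends only on $|u_{i-1}|$ and is at most $1-|u_{i-1}|$. Hence
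\begin{equation}\label{eq:m}
m_H=m_{H^\circ}\le\min(\bar F_H,\bar F_{H^\circ}).
\end{equation}
Let $\mathcal H_z$ be the set of $H$ with $m_H>0$ whose $i$-th output token is $z$. It is closed under $H\mapsto H^\circ$, so we may define
\begin{equation}\label{eq:v}
v_x(z)=\sum_{H\in\mathcal H_z}m_H\frac{F_H(x)}{\bar F_H}
=\sum_{H\in\mathcal H_z}m_H\frac{F_{H^\circ}(x)}{\bar F_{H^\circ}}.
\end{equation}

\emph{Step 3: properties of the weights.}
By \eqref{eq:m}, $v_x(z)\le\sum_{H\in\mathcal H_z}F_H(x)\le\nu_x(z)$, where $\nu_x$ is the law of $z_i$ when $\sigma=1$ and $x_i$ is set to $x$. This law is an average of $i$-th marginals of distributions $\Pi_\X$ with $x_i=x$. It lies in $\C_x$ by convexity, and so $v_x\in\D_x$. By Lemma~\ref{lem:chain}, the average mass is
\begin{equation}\label{eq:mass}
\sum_x\mu_i(x)|v_x|=\sum_Hm_H=\E\,\omega_i\ge1-q/\tau .
\end{equation}
Now use the first expression in \eqref{eq:v} for $v_x$ and the second for $v_{x'}$. Subadditivity and homogeneity of $\varphi$ give
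\begin{equation}\label{eq:div}
\sum_{x,x'}w_i(x,x')\Psi(v_x,v_{x'})
\le\sum_{H:\,m_H>0}m_H\sum_{x,x'}\varphi\Bigl(\frac{w_i(x,x')F_H(x)}{\bar F_H},\frac{w_i(x,x')F_{H^\circ}(x')}{\bar F_{H^\circ}}\Bigr).
\end{equation}
By \eqref{eq:joint}, the two arguments of $\varphi$ are the laws of $(x_i,x_i')$ given $H_{i-1}=H$ and $\sigma=\pm1$. So the right side equals $\E[\omega_i\Psi_i]$.

\emph{Step 4: summation.}
Lemma~\ref{lem:dual}, together with \eqref{eq:mass} and \eqref{eq:div}, yields
\[
\psi_{B_i}\Bigl(1-\frac q{\tau\eta}\Bigr)\le\E[\omega_i\Psi_i].
\]
Sum over $i\le R$ and apply Lemma~\ref{lem:chain}.
\end{proof}

We can now prove Theorem~\ref{thm:main}. Suppose $\qs\le\eta/12$, and let $q$ be the smallest number listed by the algorithm with $q\ge\qs$. Then $q\le\max(\qs,\varepsilon)/0.99$ and $\tau=3q/\eta\le\frac14$. By Theorem~\ref{thm:sum}, the objective values attained by this candidate have a sum, over any $R$ positions, of at most
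\[
3\kappa\tau q+\frac{\tau q}5\le\Bigl(\frac{64}{15}+\frac15\Bigr)\tau q\le\frac92\,\tau q.
\]
Since $(1-\tau)(1-\eta)\ge\frac38$, Lemma~\ref{lem:upper} applies with $\gamma\le12\tau q=36q^2/\eta$. Using $\eta\le\frac12$, we get
\[
Q_\B\le12q+\frac{6q}{\sqrt\eta}\le\frac{(6\sqrt2+6)\,q}{\sqrt\eta}\le\frac{15\max(\qs,\varepsilon)}{\sqrt\eta}.
\]
The selected candidate is at least as good, which proves (b).

For (a), the weights are supported on the sets $P_x$. They therefore define an admissible scheme, and $\qs\le Q_\B$ by Theorem~\ref{thm:bound}. If $\qs\le1/24$, the upper bound follows from (b) because $15\sqrt2<24$. Otherwise $Q_\B\le1<24\qs$. When synonyms have sets of equal size, the indicator candidate has $Q_\B=\max_{\X\in\B}q_\X$.

Finally, there are $O(1+\log(1/\varepsilon))$ candidates. Each is computed in polynomial time, and its $Q_\B$ is evaluated by sorting. \qed

\paragraph{Proof of Lemma~\ref{lem:upper}}
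Fix a synonym pair in $B_i$ and a token with weights $s=v_x(z)$ and $t=v_{x'}(z)$, not both zero. Write $M=(s+t)/2$ and $U=(s-t)/(s+t)$. The weight trimmed from $s$ is
\begin{equation}\label{eq:trim}
(s-\lambda t)_+=\frac{2M(U-\tau)_+}{1-\tau}\le\frac{Mh(U)}{\tau(1-\tau)}.
\end{equation}
The trimmed weights $\tilde s,\tilde t$ have mean $\tilde M\le M$. If $\tilde M>0$, their normalized difference $\tilde U$ is $U$ clipped to $[-\tau,\tau]$. Then $\tilde U^2\le h(U)$ and $1+\sqrt{1-\tilde U^2}\ge2(1-\tau)$, so
\begin{equation}\label{eq:soft}
\bigl(\sqrt{\tilde s}-\sqrt{\tilde t}\bigr)^2=\frac{2\tilde M\tilde U^2}{1+\sqrt{1-\tilde U^2}}\le\frac{Mh(U)}{1-\tau}.
\end{equation}
The resulting bound is trivial if $\tilde M=0$.

We may assume $\theta:=1-\gamma/\tau>0$, since $Q_\B\le1$. Put $\gamma_i=\psi_i/((1-\tau)(1-\eta))\le\gamma$. Summing \eqref{eq:trim} over tokens, for both orders of the pair, gives
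\[
a_x,\ b_x\ge1-\gamma_i/\tau,\qquad |v_{x|x'}|\ge(1-\eta)\theta.
\]
For nonzero $v,v'\ge0$, computing the squared distance from $\sqrt v$ to the line spanned by $\sqrt{v'}$ shows that
\begin{equation}\label{eq:line}
|v|\Bigl(1-\frac{\rho(v,v')^2}{|v||v'|}\Bigr)\le\|\sqrt v-\sqrt{v'}\|_2^2 .
\end{equation}
Applied to the trimmed vectors, this and \eqref{eq:soft} give $1-r_x\le\gamma_i/\theta$ for all $x\in B_i$.

We have $\prod_i(1-e_i)\ge1-\sum_ie_i$ for $e_i\in[0,1]$. So the products of $a$ and of $b$ in $Q_\B$ are at least $\theta$, and the product of $r$ is at least $1-\gamma/\theta$. Therefore $Q_\B\le1-\theta+\theta\sqrt{\gamma/\theta}\le\gamma/\tau+\sqrt\gamma$. \qed

\paragraph{Proof of Lemma~\ref{lem:dual}}
On the compact convex set $\prod_{x\in B}\D_x$, define for each synonym pair
\[
J_{x,x'}(v)=\begin{cases}\Psi(v_x,v_{x'}),&x\ne x',\\ \psi_B(1-|v_x|)/\eta,&x=x'.\end{cases}
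\]
These functions are nonnegative, continuous and convex. Their maximum is always at least $\psi_B$. Indeed, either $v$ is feasible for \eqref{eq:prog}, or $|v_x|<1-\eta$ for some $x$.

The minimax theorem gives a distribution $w$ with $\sum w(x,x')J_{x,x'}(v)\ge\psi_B$ for all $v$. Since $J_{x,x'}=J_{x',x}$, we may symmetrize $w$. The claim follows from $w(x,x)\le\mu(x)$ and $|v_x|\le1$. \qed

\paragraph{Proof of Lemma~\ref{lem:chain}}
The sequence $(u_i)$ is a martingale. Hence $\E|u_{i-1}|\le q$, which gives $\E\,\omega_i\ge1-q/\tau$.

Condition on a value of $H_{i-1}$ with $|u_{i-1}|<\tau$. By Bayes' rule, the two laws defining $\Psi_i$ have densities $(1+u_i)/(1+u_{i-1})$ and $(1-u_i)/(1-u_{i-1})$ with respect to the conditional law of $H_i$. Put $d=u_i-u_{i-1}$ and $s=1-u_iu_{i-1}\ge1-\tau$. The half-sum of the densities is $s/(1-u_{i-1}^2)$, and their half-difference is $d/(1-u_{i-1}^2)$. Thus
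\[
\Psi_i=\frac{\E[s\,h(d/s)\mid H_{i-1}]}{1-u_{i-1}^2}.
\]
The map $s\mapsto s\,h(d/s)$ is nonincreasing, because $h$ is convex and $h(0)=0$. Also $h(cd)\le c^2h(d)$ for $c\ge1$. It follows that $s\,h(d/s)\le h(d)/(1-\tau)$, and so
\begin{equation}\label{eq:step}
\Psi_i\le\kappa\,\E[h(u_i-u_{i-1})\mid H_{i-1}].
\end{equation}

Next, we claim that for all real $u$ and $d$,
\begin{equation}\label{eq:breg}
h(u+d)-h(u)-h'(u)\,d\ \ge\ (1-|u|/\tau)_+\,h(d).
\end{equation}
For $|u|\ge\tau$ this is convexity. Otherwise put $\theta=1-|u|/\tau$. As $h$ is even, we may assume $d\ge0$. For $t\ge0$,
\[
h'(u+t)-h'(u)=2\min(t,\tau-u)\ge2\min(t,\theta\tau)\ge\theta\,h'(t).
\]
Integrating over $t\in[0,d]$ proves \eqref{eq:breg}.

Apply \eqref{eq:breg} with $u=u_{i-1}$ and $d=u_i-u_{i-1}$, and take expectations. The linear term vanishes by the martingale property. With \eqref{eq:step}, we obtain
\[
\E[\omega_i\Psi_i]\le\kappa\bigl(\E\,h(u_i)-\E\,h(u_{i-1})\bigr).
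\]
The sum over $i$ telescopes. Since $0\le h(u)\le2\tau|u|$, it is at most $2\kappa\tau q$. \qed

\subsubsection{Proof of Theorem~\ref{thm:large}}

Fix a component $B$. By the minimax theorem, there is a symmetric distribution $w$ on its synonym pairs such that
\[
G(v):=\sum_{x,x'}w(x,x')\rho(v_x,v_{x'})\le\rho_B
\]
whenever each $v_x$ is a distribution on $P_x$. The function $G$ is concave and positively homogeneous on the cone of nonnegative weights supported on the sets $P_x$. The affine constraints $|v_x|=1$ hold at a relative interior point of this cone, namely the uniform distributions. Lagrange duality therefore gives numbers $\ell_x$ with
\[
G(v)+\sum_x\ell_x(1-|v_x|)\le\rho_B\quad\text{on the whole cone}.
\]
Taking $v=0$ gives $\sum_x\ell_x\le\rho_B$. Scaling $v$ to infinity gives $G(v)\le\sum_x\ell_x|v_x|$, and in particular $\ell_x\ge0$.

Fix a token $z$ and let $A_z=\{x\in B:z\in P_x\}$. Let $W$ and $\Lambda$ be the restrictions of the matrices $w$ and $\mathrm{diag}(\ell)$ to $A_z$. Given $\phi\in\mathbb R^{A_z}$, set $v_x(z)=\phi(x)^2$ and let all other weights be zero. Then $|\phi^\top W\phi|\le G(v)\le\phi^\top\Lambda\phi$, that is, $\Lambda\pm W\succeq0$. This property passes to tensor products, because
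\[
2(\Lambda_1\otimes\Lambda_2\pm W_1\otimes W_2)=(\Lambda_1+W_1)\otimes(\Lambda_2\pm W_2)+(\Lambda_1-W_1)\otimes(\Lambda_2\mp W_2).
\]

Now fix a set $I$ of $R$ positions and freeze the words outside $I$. For $i\in I$, draw $(x_i,x_i')$ independently from the distribution $w$ of $B_i$. Let $\Pi$ be admissible. For each $\Z$, the vector $\X\mapsto\sqrt{\Pi_\X(\Z)}$ is supported on $\prod_{i\in I}A_{z_i}$. Apply the tensor inequality to this vector and sum over $\Z$:
\[
\E\,\rho(\Pi_\X,\Pi_{\X'})\le\sum_\X\prod_{i\in I}\ell_{x_i}\le\prod_{i\in I}\rho_{B_i}.
\]
As $1-\TV\le\rho$, we conclude that $1-\qs\le\min_{|I|=R}\prod_{i\in I}\rho_{B_i}$. With $\lambda=\infty$, the maximizers of \eqref{eq:hell} have $Q_\B^2=1-\min_{|I|=R}\prod_{i\in I}\rho_{B_i}^2$. This proves the first claim.

For the second, let $B$ minimize $\rho_B$. The family $B^L$ has $\qs<\frac12$, so $\rho_B^R>\frac12$. At budget $\lfloor R/5\rfloor$, every sentence then has $Q_\X^2\le1-\rho_B^{2R/5}<1-2^{-2/5}<\frac14$. \qed

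\subsubsection{Proof of Proposition~\ref{pro:examples}}

(a) No token lies in every $P_x$, so some adjacent words $x,x'$ receive different subsets. One of them, say that of $x$, contains a token missing from the other. Let $\X=x,\ldots,x$, and let $\X'$ replace its first $R$ words by $x'$. The token occurs among the first $R$ outputs with probability at least $1-(1-1/K)^R$ under $\Pi_\X$, and with probability zero under $\Pi_{\X'}$.

For the weighted bound, let $\phi_j=\cos\frac{\pi j}{K+1}$. This vanishes at $j=\pm\frac{K+1}2$ and satisfies $\phi_{j-1}+\phi_{j+1}=2\phi_j\cos\frac\pi{K+1}$. Multiply by $\phi_j$ and sum over $|j|\le\frac{K-1}2$ to get $\rho(v_x,v_{x+1})=|v_x|\cos\frac\pi{K+1}$. Hence $r_x=\cos^2\frac\pi{K+1}$, which gives the formula for $Q_\X$. The inequality follows from $1-\cos^{2R}t\le R\sin^2t\le Rt^2$.

(b) Let $\mathrm{dist}$ be the graph distance, taken to be infinite for unreachable tokens. Put
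\[
\beta=\frac{\ln(1+\sqrt K)}D,\qquad\phi_x(z)=e^{\beta(D-\mathrm{dist}(x,z))_+}-1,\qquad v_x=\phi_x^2.
\]
Then $v_x$ is supported on $P_x$, and $\|\phi_x\|_2\ge\phi_x(x)=\sqrt K\ge\|\mathbf 1_{P_x}\|_2$. Suppose that $x'\in S_x$ and $\phi_x(z)>\phi_{x'}(z)$. Then $z\in P_x$ and $\phi_x(z)-\phi_{x'}(z)\le\beta(\phi_x(z)+1)$. Consequently,
\[
\|\phi_x-\phi_{x'}\|_2^2\le\beta^2\bigl(\|\phi_x+\mathbf 1_{P_x}\|_2^2+\|\phi_{x'}+\mathbf 1_{P_{x'}}\|_2^2\bigr)\le8\beta^2\max(|v_x|,|v_{x'}|).
\]
With $\lambda=\infty$, inequality \eqref{eq:line} gives $1-r_x\le8\beta^2$. Therefore $Q_\X\le\sqrt{8R}\,\beta$. \qed

\subsubsection{Proof of Proposition~\ref{pro:limits}}

(a) If $\qs=0$, use a fair coin. Otherwise there are $\X$, $\X'$ and an event $A$ with $t:=\Pi_\X(A)-\Pi_{\X'}(A)\ge\qs$. On input $\Z$, output the first label with probability
\[
\frac12+\frac{\qs}{2t}\bigl(\mathbb I\{\Z\in A\}-\Pi_{\X'}(A)\bigr)\in[0,1].
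\]
The score of this label is $(1+\qs)/2$ at $\X$ and $\frac12$ at $\X'$.

(b) Use the cycle with $L=R\ge4/\eta$ and $K\ge24\pi\sqrt R$, and add a mask token. Let $\C_x$ consist of the distributions on $P_x\cup\{\text{mask}\}$ that give $P_x$ mass at least $2\eta$. Consider the scheme that masks the whole sentence with probability $1-2\eta$, and otherwise uses the weights of Proposition~\ref{pro:examples}(a). It is admissible, so
\[
\qs\le2\pi\eta\sqrt R/K\le\eta/12.
\]
Also $\qs>0$, because no distribution lies in every $\C_x$.

Put $q=\sqrt{R\eta}/(4K)$ and $\tau=2q$, so that $1/K\le\tau\le\frac14$. Let $(p_x)$ be the normalized $\eta$-admissible weights used at one position. Each $p_x$ gives the mask probability at most $(1-2\eta)/(1-\eta)\le1-\eta$. In the sums below, $z$ ranges over words only. Thus $M:=\sum_{x,z}p_x(z)\ge n\eta$. For each $z$, the function $x\mapsto p_x(z)$ is supported on at most $K<n$ points of the cycle. Hence
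\[
\frac12\sum_{x,z}|p_x(z)-p_{x+1}(z)|\ge\sum_z\max_xp_x(z)\ge\frac MK.
\]
By Jensen's inequality, $\sum_x\Psi(p_x,p_{x+1})\ge Mh(1/K)\ge n\eta/K^2$. So every position has a synonym pair with $\Psi\ge\eta/K^2$. Form $\X$ and $\X'$ from these pairs.

Suppose that $\TV(\Pi_\X,\Pi_{\X'})\le q$. Apply Lemma~\ref{lem:chain}, with $\sigma$ selecting one of the two sentences and $H_i=(z_1,\ldots,z_i)$. By independence, $\Psi_i\ge\eta/K^2$ whenever $\omega_i>0$. Since $\E\,\omega_i\ge\frac12$, we get
\[
8q^2=\frac{R\eta}{2K^2}\le\sum_i\E[\omega_i\Psi_i]\le4\kappa q^2,
\]
which contradicts $\kappa<2$. The distance therefore exceeds $q$, and $q\ge\qs/(8\pi\sqrt\eta)$. \qed

\end{document}
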